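# The Exact Convergence Exponent of a Linesearch Forward-Backward Algorithm When Only the Sum Is Convex, with Applications to Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study forward-backward algorithms with linesearch for minimizing $h_1+h_2$ in a Hilbert space. We assume that $h_2$ and the sum are convex and that a minimizer exists, but the smooth term $h_1$ need not be convex. For the linesearch of Bello Cruz and Nghia with tolerance $\delta\in(0,1)$ and a Lipschitz gradient, we prove that the objective error is $O(k^{-\sqrt{1-\delta^2}})$ and that the iterates grow at most like $k^{(1-\sqrt{1-\delta^2})/2}$. Examples in $\ell^2$ show that neither exponent can be improved, whatever the linesearch parameters are.

As an application, we examine the inertial viscosity algorithm of Suantai and Thongsri for the minimum-norm problem, with outer step $s$ and decreasing viscosity parameters such that $sk\gamma_k\to m$. Runs with step-sizes bounded away from zero are bounded if $m>\delta^2/(1-3\delta)$. If $m<\delta^2$, they can be unbounded, for a uniformly continuous gradient and an extended-valued $h_2$. On a planar quadratic problem, the algorithm converges to the wrong minimizer.

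*2020 Mathematics Subject Classification.* 90C25, 90C30, 65K10.

*Key words and phrases.* Forward-backward algorithm, linesearch, convex bi-level optimization, lower bounds, convex interpolation.

## 1. Introduction

A convex bi-level problem asks for the best solution of a convex minimization problem according to a second criterion. In a real Hilbert space $H$, the outer problem is

$$\min_{x\in\Gamma} g(x), \tag{1.1}$$

where $g$ is strongly convex and $\Gamma$ is the solution set of the inner problem

$$\min_{x\in H}\ h(x):=h_1(x)+h_2(x). \tag{1.2}$$

Methods for (1.2) are commonly built on the forward-backward operator $FB_\alpha=\operatorname{prox}_{\alpha h_2}(I-\alpha\nabla h_1)$.

In 2016, Bello Cruz and Nghia [2] proposed choosing $\alpha$ by comparing gradients.

> **Algorithm 1.** Take $x_1\in H$, $\sigma>0$ and $\theta,\delta\in(0,1)$. Set $x_{k+1}=FB_{\alpha_k}(x_k)$, where $\alpha_k$ is the largest $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ such that
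> $$\alpha\|\nabla h_1(FB_\alpha(x_k))-\nabla h_1(x_k)\|\le\delta\|FB_\alpha(x_k)-x_k\|. \tag{1.3}$$

For convex $h_1,h_2$ and $\delta<1/2$, they proved weak convergence, with objective error $O(1/k)$ if $\inf_k\alpha_k>0$. Salzo [8] covered all $\delta<1$ and obtained the rate $o(1/k)$ for Lipschitz gradients.

Sabach and Shtern [7] solved (1.1) by combining forward-backward steps with a viscosity step. Suantai and Thongsri [11, Algorithm 7] combined this approach with inertia and the two-step linesearch of [10].

> **Algorithm 2.** Take $x_1=y_0\in\operatorname{dom}h_2$, $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,1/8)$, $\gamma_k\in(0,1)$, $\tau_k>0$ and a contraction $S=I-s\nabla g$. Let $t_1=0$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$.
>
> **Step 1.** Set $z_k=FB_{\alpha_k}(x_k)$ and $y_k=FB_{\alpha_k}(z_k)$, where $\alpha_k$ is the largest element of $\{\sigma,\sigma\theta,\dots\}$ for which
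> $$\tfrac{\alpha_k}{2}\big(\|\nabla h_1(y_k)-\nabla h_1(z_k)\|+\|\nabla h_1(z_k)-\nabla h_1(x_k)\|\big)\le\delta\big(\|y_k-z_k\|+\|z_k-x_k\|\big). \tag{1.4}$$
>
> **Step 2.** With $\beta_k=\min\{(t_k-1)/t_{k+1},\ \tau_k/\|y_k-y_{k-1}\|\}$, where $\tau_k/0=\infty$, set
> $$x_{k+1}=(1-\gamma_k)\big(y_k+\beta_k(y_k-y_{k-1})\big)+\gamma_kS(y_k).$$

Their theorem gives strong convergence to the solution of (1.1) when $h_1,h_2$ are convex, $\nabla h_1$ is uniformly continuous, $\inf_k\alpha_k>0$, and

$$\gamma_k\to0,\qquad \sum_k\gamma_k=\infty,\qquad \tau_k/\gamma_k\to0. \tag{1.5}$$

(The step-size condition is printed in [11] with a supremum, but it is used as a lower bound.) The more recent accelerated bi-level methods [3, 6] also take both terms to be convex.

Problem (1.2), however, is convex as soon as the sum is. For instance, $h_1$ may be an indefinite quadratic form that is convex on an affine constraint set. Moreover, the tests (1.3) and (1.4) make no reference to convexity. We therefore ask what remains true under the following hypotheses:

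- **(B1)** $h_1:H\to\mathbb R$ is differentiable and $\nabla h_1$ is uniformly continuous;
- **(B2)** $h_2:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous;
- **(B3)** $h=h_1+h_2$ is convex and $\Gamma\ne\emptyset$.

For a Lipschitz gradient and a small constant step-size, the rate $O(1/k)$ survives (Remark 3.3). We show that backtracking destroys it: the optimal exponent of Algorithm 1 is exactly $\sqrt{1-\delta^2}$, and the distance from the iterates to $\Gamma$ can tend to infinity. For Algorithm 2 with $g=\frac12\|\cdot\|^2$, conditions (1.5) no longer ensure even boundedness. The threshold for $\lim sk\gamma_k$ lies between $\delta^2$ and $\delta^2/(1-3\delta)$.

The closest earlier work we know concerns proximal point steps with a relative error, of which a step accepted by (1.3) is a special case. Solodov and Svaiter [9] introduced a correction that makes such steps converge. Gárciga Otero, Iusem and Svaiter [5] showed that a correction is needed even for convex minimization. In that setting the errors may be chosen freely. In Algorithm 1 they are gradient differences of one fixed function, every proximal step is exact, and the linesearch dictates the step-sizes. We are not aware of an earlier determination of the exponent in either setting.

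Section 2 collects the tools. Section 3 proves the matching bounds for Algorithm 1, Section 4 treats the bi-level algorithm, and Section 5 concludes.

## 2. Preliminaries

We write $F=h-\min h$. The notation $u_k\asymp v_k$ means that $u_k/v_k$ lies between two positive constants for all large $k$. The letters $c,C$ denote positive constants that may change from line to line.

Under (B1)–(B3), we have $\nabla h_1(z)+\partial h_2(z)\subset\partial h(z)$. Indeed, for $w\in\partial h_2(z)$ and $t\downarrow0$,

$$t\big(h(y)-h(z)\big)\ge h(z+t(y-z))-h(z)\ge t\langle\nabla h_1(z)+w,y-z\rangle+o(t).$$

Consequently,

$$z=FB_\alpha(x)\quad\Longrightarrow\quad \frac{x-z}{\alpha}+\nabla h_1(z)-\nabla h_1(x)\in\partial h(z). \tag{2.1}$$

We use the following extension theorem of Azagra and Mudarra [1]. The case of finite sets, and its use for constructing worst-case examples, is due to Taylor, Hendrickx and Glineur [12]. Let $\mathcal A\subset H$, $\varphi:\mathcal A\to\mathbb R$ and $q:\mathcal A\to H$, and put

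$$\Delta(x',x)=\varphi(x')-\varphi(x)-\langle q(x),x'-x\rangle .$$

If $\Delta(x',x)\ge c\|q(x')-q(x)\|^2$ on $\mathcal A\times\mathcal A$ for some $c>0$, then there is a convex function on $H$ with Lipschitz gradient whose values and gradients on $\mathcal A$ are $\varphi$ and $q$.

**Lemma 2.1.** *Suppose that, for all $x,x'\in\mathcal A$,*

$$\Delta(x',x)\ge c\|x'-x\|^2,\qquad \|q(x')-q(x)\|\le C\|x'-x\|. \tag{2.2}$$

*Then $(\varphi,q)$ extends to a strongly convex function on $H$ with Lipschitz gradient.*

*Proof.* Apply the extension theorem to $\varphi-\frac c2\|\cdot\|^2$ and $q-cI$, and add $\frac c2\|\cdot\|^2$ to the result. ∎

The next lemma provides such data along a path whose steps shrink rapidly.

**Lemma 2.2.** *Let $g_0,\dots,g_N$ and $d_0,\dots,d_{N-1}$ be vectors such that $\|d_i\|\le B$, $\|g_n-g_i\|\le B$ and $\langle g_n-g_i,d_i\rangle\ge3\zeta>0$ for $i<n$. Let $\eta_0>\dots>\eta_{N-1}>0$ satisfy $B^2\sum_{l>i}\eta_l\le\zeta\eta_i$. If*

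$$\xi_{i+1}=\xi_i+\eta_id_i,\qquad \varphi_{i+1}=\varphi_i+\eta_i(\langle g_i,d_i\rangle+2\zeta),$$

*then $\varphi_n-\varphi_i-\langle g_i,\xi_n-\xi_i\rangle\ge\zeta\eta_{N-1}$ for all $n\ne i$.*

*Proof.* For $i<n$,

$$\varphi_n-\varphi_i-\langle g_i,\xi_n-\xi_i\rangle=\sum_{l=i}^{n-1}\eta_l\big(2\zeta+\langle g_l-g_i,d_l\rangle\big)\ge2\zeta\eta_i-B^2\sum_{l>i}\eta_l\ge\zeta\eta_i,$$

$$\varphi_i-\varphi_n-\langle g_n,\xi_i-\xi_n\rangle=\sum_{l=i}^{n-1}\eta_l\big(\langle g_n-g_l,d_l\rangle-2\zeta\big)\ge\zeta\eta_i.\qquad ∎$$

**Lemma 2.3.** *Let $E,E',\kappa>0$, $u\ge0$ and $0\le\epsilon\le1/2$. If $E'-E\le E'\min\{\kappa u,\epsilon\}$, then*

$$\log(E'/E)\le\kappa\log(1+u)+(1+1/\kappa)\epsilon^2.$$

*Proof.* We may assume that $v=1-E/E'$ is positive. Then $\log(E'/E)\le v+v^2$, while $\kappa\log(1+u)\ge\kappa\log(1+v/\kappa)\ge v-v^2/\kappa$. ∎

Both of our infinite-dimensional examples follow a spiral along which a convex function decreases while the norm grows.

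**Lemma 2.4.** *Let $0<r<\rho$, $\mu>0$, $b=r/(r+\rho)$ and $\ell_j=j^{b-1}$. There are orthonormal pairs $(e_j,e_j')$, $j\ge1$, in $H_0=L^2(\mathbb R)$ such that*

$$X_j=(r+\rho)j^be_j,\qquad G_j=\mu\ell_j(e_j/\rho-e_j')$$

*satisfy the following, with constants depending only on $r,\rho,\mu$:*

(i) *$\|e_{j+1}-e_j\|+\|e'_{j+1}-e'_j\|=O(1/j)$ and $X_{j+1}-X_j=\ell_j\big(re_j+e_j'+O(1/j)\big)$;*

(ii) *$\|X_n-X_j\|\ge c_0\ell_j\min\{n-j,j\}$ for $n>j$;*

(iii) *$\langle G_j-G_n,X_j\rangle\ge c_0\ell_j\min\{|n-j|,j^b\}\,\|G_j-G_n\|$ for all $n,j$.*

*Proof.* Let $e(t)$ be the function $u\mapsto(2/\pi)^{1/4}\exp(-(u-t)^2)$. Then $\langle e(t),e(t')\rangle=\exp(-(t-t')^2/2)$. Hence $e(t),e'(t)$ are orthonormal and $\|e''(t)\|$ is constant. Let $e_j,e_j'$ be their values at $t=(\log j)/(r+\rho)$. Taylor's formula gives (i).

Put $u=\log(n/j)/(r+\rho)$. For $n>j$,

$$\|X_n-X_j\|^2\ge2\|X_n\|\|X_j\|\big(1-\exp(-u^2/2)\big)\ge cj^{2b}\min\{u^2,1\},$$

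which gives (ii).

Next, $\langle G_j,X_j\rangle=\mu(1+r/\rho)j\ell_j^2$, and

$$\langle G_n,X_j\rangle=\langle G_j,X_j\rangle(1+\rho u)\exp(-\rho u-u^2/2)\le\langle G_j,X_j\rangle\exp(-u^2/2).$$

Thus the left side of (iii) is at least $cj\ell_j^2\min\{u^2,1\}$. If $j/2\le n\le2j$, then $|u|\ge c|n-j|/j$ and $\|G_j-G_n\|\le C\ell_j|u|$, with $|u|$ bounded. Otherwise $|u|\ge c$ and $\|G_j-G_n\|\le2\|G_1\|$. Since $j\ell_j=j^b$, (iii) follows in both cases. ∎

For $J\ge1$, define

$$f_J(x)=\sup_{n\ge J}\langle G_n,x\rangle,\qquad x\in H_0.$$

This function is convex and Lipschitz. Since $G_n\to0$, it satisfies $f_J\ge0=f_J(0)$. By (iii),

$$j\ge J,\quad \|x-X_j\|\le c_0\ell_j\quad\Longrightarrow\quad f_J(x)=\langle G_j,x\rangle,\quad G_j\in\partial f_J(x). \tag{2.3}$$

In particular, $f_J(X_j)\asymp j^{2b-1}$.

## 3. Main results

We begin with the upper bound. The distance to a minimizer may increase, but only in exchange for a definite relative decrease of the objective error.

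**Theorem 3.1.** *Assume (B1)–(B3), let $\delta\in(0,1)$ and put $a=\sqrt{1-\delta^2}$. Let $\{x_k\}$ be generated by Algorithm 1 with $\inf_k\alpha_k>0$, which is automatic if $\nabla h_1$ is Lipschitz. Then*

$$F(x_k)=O(k^{-a}),\qquad \|x_k\|=O\big(k^{(1-a)/2}\big).$$

*Proof.* If $\nabla h_1$ is $L$-Lipschitz, then $\alpha_k\ge\min\{\sigma,\theta\delta/L\}$.

For $k\ge2$, put $F_k=F(x_k)$ and $d_k=x_{k+1}-x_k$. By (2.1) and (1.3), there is $v_k\in\partial h(x_{k+1})$ with $\|d_k+\alpha_kv_k\|\le\delta\|d_k\|$. Squaring this inequality and using convexity, we get

$$F_k-F_{k+1}\ge-\langle v_k,d_k\rangle\ge\frac{a^2}{2\alpha_k}\|d_k\|^2+\frac{\alpha_k}2\|v_k\|^2\ge a\|v_k\|\|d_k\|. \tag{3.1}$$

In particular, $\sum_{i\ge k}\|d_i\|^2\le2\sigma F_k/a^2$. If some $F_k$ vanishes, the sequence is eventually constant, so we assume $F_k>0$.

Fix $p\in\Gamma$, and put $E_k=1+\|x_k-p\|^2$, $w=x_{k+1}-p$ and $\kappa=1/a-1$. We use the Buzano-type inequality

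$$2\langle d,w\rangle\langle v,w\rangle\le(\|d\|\|v\|+\langle d,v\rangle)\|w\|^2.$$

For unit vectors $d,v$ it follows from $4\langle d,w\rangle\langle v,w\rangle\le\langle d+v,w\rangle^2$, and the general case follows by homogeneity. Together with (3.1), it gives

$$2\langle d_k,w\rangle\langle v_k,w\rangle\le\kappa(F_k-F_{k+1})E_{k+1}.$$

Now $\langle v_k,w\rangle\ge F_{k+1}$ and $E_{k+1}-E_k\le2\langle d_k,w\rangle$. Hence

$$E_{k+1}-E_k\le E_{k+1}\min\Big\{\kappa\frac{F_k-F_{k+1}}{F_{k+1}},\ \|d_k\|\Big\}.$$

For large $k$, Lemma 2.3 yields

$$\log(E_{k+1}F_{k+1}^\kappa)\le\log(E_kF_k^\kappa)+C\|d_k\|^2.$$

Therefore $E_kF_k^\kappa$ is bounded. By (3.1) again,

$$F_k-F_{k+1}\ge\frac{\alpha_kF_{k+1}^2}{2E_{k+1}}\ge cF_{k+1}^{1+1/a}. \tag{3.2}$$

If $F_k\le2F_{k+1}$, the mean value theorem and (3.2) give $F_{k+1}^{-1/a}-F_k^{-1/a}\ge c$. Otherwise this difference is at least $\frac12F_2^{-1/a}$. Summation proves $F_k=O(k^{-a})$.

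Finally, for $k\le n\le2k$,

$$\|x_n-x_k\|^2\le k\sum_{i\ge k}\|d_i\|^2=O(k^{1-a}).$$

Adding the resulting bounds on $\|x_n-x_k\|$ over dyadic intervals proves the second assertion. ∎

Both exponents are optimal for every choice of the linesearch parameters.

**Theorem 3.2.** *Let $\sigma>0$, $\theta,\delta\in(0,1)$ and $\sqrt{1-\delta^2}<a<1$. There exist $h_1,h_2:\ell^2\to\mathbb R$ satisfying (B1)–(B3), with $\nabla h_1$ Lipschitz, and a starting point for which Algorithm 1 gives*

$$F(x_k)\asymp k^{-a},\qquad \|x_k\|\asymp\operatorname{dist}(x_k,\Gamma)\asymp k^{(1-a)/2}.$$

The orbit will alternate between one long step and $N$ very short ones. The long step follows the spiral of Lemma 2.4. The short steps hardly move the point, but they reset $\nabla h_1$ for the next long step. They also build up a large gradient in auxiliary coordinates, which is what allows $h_2$ to be convex.

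*Proof.* Multiplying $h_1,h_2$ by a constant rescales the step-sizes, so we may take $\sigma=1$. Apply Lemma 2.4 with

$$r=\sqrt{(1-a)/(1+a)},\qquad\rho=1/r,\qquad\mu=a,$$

so that $b=(1-a)/2$. Put $T_j=re_j+e_j'$, $\nu_j=G_j/\ell_j$ and $\lambda=a\sqrt{1+r^2}$. Then

$$\|\nu_j\|=\lambda=a\|T_j\|,\qquad\langle T_j,\nu_j\rangle=-\lambda^2,\qquad\|T_j+\nu_j\|=\sqrt{1-a^2}\,\|T_j\|<\delta\|T_j\|. \tag{3.3}$$

We fix the following parameters, in this order:

1. a small $\varepsilon>0$;
2. a large integer $N$;
3. powers $1>\eta_0>\dots>\eta_{N-1}$ of $\theta$ such that $A_0$ and all ratios $A_{i+1}/\eta_i$ are small, where $A_i=\sum_{l\ge i}\eta_l$ and $A_N=0$;
4. a large integer $J$.

Each requirement imposed below on one of these parameters depends only on $a,\delta,\theta$ and the parameters before it. In particular, we require $A_i<\eta_i/\theta$ for $i<N$.

**Step 1. An auxiliary convex function.** Number the coordinates of $\mathbb R^{N+1}$ from $0$ to $N$. For $0\le i\le N$, let

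$$w_i=\varepsilon\Big(1-\frac i{2N},\underbrace{1,\dots,1}_{i},0,\dots,0\Big).$$

Put

$$\xi_0=\frac{\varepsilon}{\sqrt{N+1}}(1,\dots,1),\qquad \xi_{i+1}=\xi_i-\eta_iw_i,\qquad \omega=w_N+\xi_0-\xi_N.$$

Since $A_0$ is small,

$$\|\xi_i\|\le2\varepsilon,\qquad\langle\omega,\xi_i\rangle\ge\varepsilon^2\sqrt N/2. \tag{3.4}$$

For $i<n$ we have $\langle w_n-w_i,-w_i\rangle\ge\varepsilon^2/(4N)$. Apply Lemma 2.2 with $g_i=w_i$, $d_i=-w_i$ and initial value $\psi_0=\frac12\langle w_0,\xi_0\rangle$. It gives values $\psi_i$ satisfying all the convexity inequalities strictly. Also $\langle w_i,\xi_0\rangle\ge2\psi_0>0$, so $0<\psi_i<\langle w_i,\xi_i\rangle$ for small $A_0$.

We may therefore add the origin to this finite set of data, with value and gradient zero. Lemma 2.1 gives a convex function $\psi$ with Lipschitz gradient such that

$$\psi(0)=0,\qquad\nabla\psi(0)=0,\qquad\nabla\psi(\xi_i)=w_i.$$

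Let $H_1$ be the Hilbert sum of $H_0$ and of copies of $\mathbb R^{N+1}$ indexed by $j\ge J$. For $x\in H_1$, let $\bar x$ be its component in $H_0$ and $x^{(j)}$ its component in the $j$th copy. Let $[\xi]_j$ denote the vector $\ell_j\xi$ placed in the $j$th copy. The function

$$\Psi(x)=\sum_{j\ge J}\ell_j^2\,\psi(x^{(j)}/\ell_j)$$

is finite, nonnegative and convex, and its gradient is Lipschitz.

**Step 2. The orbit.** For $j\ge J$, set

$$V_j=\frac{2(X_j-X_{j-1})+(1+A_0)G_j}{1-A_0/N}=\ell_j\big(2T_j+\nu_j+O(A_0+1/J)\big).$$

Then $\|V_j\|\le C_0\ell_j$, where $C_0$ depends only on $a$. By (3.3) and the choice of parameters,

$$\langle V_j,G_j+V_j/N\rangle\le-\tfrac12\lambda^2\ell_j^2,\qquad \|G_j+V_j/N\|\ge\tfrac12\lambda\ell_j,\qquad \langle V_j,T_j\rangle\ge\tfrac12\lambda^2\ell_j. \tag{3.5}$$

For $0\le i\le N$, define

$$x_{j,i}=X_j+A_i(G_j+V_j/N)+[\xi_i]_j,$$

$$q_{j,i}=X_j-(1-i/N)V_j-[\xi_0]_j-\sum_{J\le n<j}[\omega]_n.$$

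Let $\mathcal A$ be the set of all $x_{j,i}$. Substituting the definitions of $V_j$ and $\omega$ gives

$$x_{j,i+1}-x_{j,i}=-\eta_i\big([w_i]_j-q_{j,i}+G_j+q_{j,i+1}\big)\qquad(i<N), \tag{3.6}$$

$$x_{j+1,0}-x_{j,N}=-\big([w_N]_j-q_{j,N}+G_{j+1}+q_{j+1,0}\big). \tag{3.7}$$

**Step 3. The $q_{j,i}$ are gradients of a strongly convex function.** Put $\zeta=\lambda^2/(6N)$ and prescribe values by

$$\varphi_{j,N}=\tfrac12\|X_j\|^2,\qquad \varphi_{j,i+1}-\varphi_{j,i}=\langle q_{j,i},x_{j,i+1}-x_{j,i}\rangle+2\zeta\eta_i\ell_j^2.$$

We verify (2.2).

First consider two distinct points with the same $j$. By (3.5), Lemma 2.2 applies to

$$g_i=q_{j,i}/\ell_j,\qquad d_i=(x_{j,i+1}-x_{j,i})/(\eta_i\ell_j),$$

with $B$ independent of $j$ and of the $\eta_i$. It gives $\Delta\ge\zeta\eta_{N-1}\ell_j^2$. The distance between the two points lies between $\eta_{N-1}\lambda\ell_j/2$ and $C\ell_j$, and their prescribed gradients differ by at most $C_0\ell_j$. Thus (2.2) holds for such pairs, uniformly in $j$.

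Now let $x=x_{j,i}$ and $x'=x_{n,l}$ with $n\ne j$, and put $Z=\|X_n-X_j\|$. Lemma 2.4(ii) gives $Z\ge c_0\max\{\ell_j,\ell_n\}$, so $Z/2\le\|x'-x\|\le CZ$.

The last sum in $q_{j,i}$ is orthogonal to the steps (3.6). Consequently

$$\varphi_{j,i}=\tfrac12\|\bar x_{j,i}\|^2+O(A_0\ell_j^2),$$

and expansion gives

$$\Delta(x',x)=\frac{Z^2}2+R-\ell_j^2\langle\xi_0,\xi_i\rangle+O(A_0Z^2), \tag{3.8}$$

where

$$R=(1-i/N)\langle V_j,X_n-X_j\rangle+\mathbf 1_{\{n<j\}}\,\ell_n^2\langle\omega,\xi_l\rangle.$$

The implied constants depend only on $a,\varepsilon,N$. Each of the last two terms of (3.8) is at most $Z^2/8$ in absolute value, because $\varepsilon$ and $A_0$ are small. We claim that $R\ge-Z^2/8$.

- If $n<j$, then $\ell_n\ge\ell_j$ and $|\langle V_j,X_n-X_j\rangle|\le Z^2/8+2C_0^2\ell_j^2$. The claim follows from (3.4) once $\varepsilon^2\sqrt N\ge4C_0^2$.
- If $n>j$ and $Z\ge8C_0\ell_j$, it follows from the Cauchy–Schwarz inequality.
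- If $n>j$ and $Z<8C_0\ell_j$, then $n-j\le8C_0/c_0$ for large $J$, by Lemma 2.4(ii). Hence $X_n-X_j=(n-j)\ell_j(T_j+O(1/J))$, and (3.5) gives $R\ge0$.

Therefore $\Delta(x',x)\ge Z^2/8$.

For the Lipschitz estimate we may assume $j<n$. Since $\ell_j^2=j^{-1-a}$,

$$\sum_{j\le j'<n}\ell_{j'}^2\le C\ell_j^2\min\{n-j,j\}\le CZ^2.$$

It follows that $\|q_{n,l}-q_{j,i}\|\le CZ$.

By Lemma 2.1, there is a strongly convex $\Phi:H_1\to\mathbb R$ with Lipschitz gradient such that $\nabla\Phi(x_{j,i})=q_{j,i}$.

**Step 4. The intended steps pass the test.** Put

$$\hat h_1=\Psi-\Phi,\qquad \hat h_2(x)=f_J(\bar x)+\Phi(x).$$

For small $A_0$, (2.3) applies to $\bar x_{j,i}$. Thus

$$\nabla\hat h_1(x_{j,i})=[w_i]_j-q_{j,i},\qquad G_j+q_{j,i}\in\partial\hat h_2(x_{j,i}). \tag{3.9}$$

So (3.6) and (3.7) are exact forward-backward steps, of sizes $\eta_i$ and $1$.

Along (3.6), the change of $\nabla\hat h_1$ is $[w_{i+1}-w_i]_j-V_j/N$. Its norm is at most

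$$(2\varepsilon+C_0/N)\ell_j\le\delta\lambda\ell_j/2\le\delta\|x_{j,i+1}-x_{j,i}\|/\eta_i.$$

Along (3.7), the displacement is $d=\ell_j(T_j+O(\varepsilon+A_0+1/J))$, and the change of $\nabla\hat h_1$ is

$$d+G_{j+1}+[w_0]_{j+1}=\ell_j\big(T_j+\nu_j+O(\varepsilon+A_0+1/J)\big).$$

Here the implied constants depend only on $a$. By the strict inequality in (3.3), this step also satisfies (1.3).

**Step 5. All larger trial steps can be made to fail.** Let $i<N$, let $\alpha\in(\eta_i,1]$ be a power of $\theta$, and let $z$ be the forward-backward point of $(\hat h_1,\hat h_2)$ at $x_{j,i}$ with step $\alpha$. By (3.9) and the nonexpansiveness of the proximal map,

$$\|z-x_{j,i}\|\le\alpha\|G_j+[w_i]_j\|\le C_1\alpha\ell_j. \tag{3.10}$$

We show that $z$ stays away from $\mathcal A$. The map $y\mapsto(y+\alpha\nabla\Phi(y))^{(j)}$ is Lipschitz, uniformly in $j$ and $\alpha$. By the proximal optimality condition, its value at $z$ is $\ell_j(\xi_i-\alpha w_i-\alpha\xi_0)$. Subtracting its value at $x_{n,l}$ and dividing by $\ell_j$, we obtain

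$$\begin{cases}\xi_i-\alpha w_i-\alpha\xi_0,&n<j,\\ \xi_i-\xi_l-\alpha w_i,&n=j,\\ \xi_i-\alpha\xi_N+\alpha(w_N-w_i),&n>j.\end{cases}$$

All $\xi_l$ have the same positive last coordinate, and the last coordinate of $w_i$ is zero. We deduce that none of the three vectors vanishes.

- The first has positive last coordinate if $\alpha<1$, and negative zeroth coordinate if $\alpha=1$.
- The second has zeroth coordinate at most $(A_i-\alpha)(w_i)_0$, which is negative because $\alpha\ge\eta_i/\theta>A_i$.
- The third has positive last coordinate.

These vectors form a finite set independent of $j$. Hence, for some $c_1\in(0,1]$,

$$\operatorname{dist}(z,\mathcal A)\ge c_1\ell_j. \tag{3.11}$$

Choose $M>\delta C_1/c_1$ and put $\chi=M\min\{1,\operatorname{dist}(\cdot,\mathcal A)\}$. On $H_1\times\{0\}$, the values $\Phi(y)$ and gradients $(\nabla\Phi(y),\chi(y))$ satisfy (2.2). Let $\widetilde\Phi$ be their extension to $H=H_1\times\mathbb R\cong\ell^2$ given by Lemma 2.1, and define

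$$h_1(y,t)=\Psi(y)-\widetilde\Phi(y,t),\qquad h_2(y,t)=f_J(\bar y)+M|t|+\widetilde\Phi(y,t).$$

Then $\nabla h_1$ is Lipschitz, $h_2$ is convex and continuous, and

$$h(y,t)=f_J(\bar y)+\Psi(y)+M|t|$$

is convex, with minimum $0$ at the origin.

Since $0\le\chi\le M$, we have $\chi(x)\in\chi(z)+[-M,M]$ for all $x,z\in H_1$. The proximal optimality condition therefore gives $FB_\alpha(x,0)=(z,0)$, where $z$ is the forward-backward point of $(\hat h_1,\hat h_2)$ at $x$.

The steps of Step 4 still pass (1.3), because $\chi=0$ on $\mathcal A$. For every larger trial step, (3.10) and (3.11) give

$$\alpha\|\nabla h_1(z,0)-\nabla h_1(x_{j,i},0)\|\ge\alpha\chi(z)\ge\alpha Mc_1\ell_j>\delta\|z-x_{j,i}\|.$$

Thus Algorithm 1, started at $(x_{J,0},0)$, visits the points $(x_{j,i},0)$ in lexicographic order.

**Step 6. The rates.** At iteration $k$ we have $j\asymp k$. Hence $\|x_k\|\asymp j^b$ and

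$$F(x_k)=\langle G_j,X_j\rangle+O(\ell_j^2)\asymp j^{-a}.$$

The subgradient $(G_j+[w_i]_j,0)$ of $h$ at $x_k$ has norm $O(\ell_j)$, so

$$cj^b\le\frac{F(x_k)}{\|G_j+[w_i]_j\|}\le\operatorname{dist}(x_k,\Gamma)\le\|x_k\|.$$

Since $b=(1-a)/2$, the proof is complete. ∎

**Remark 3.3.** The loss is caused by backtracking. If $\nabla h_1$ is $L$-Lipschitz and $\sigma L\le\delta$, then $\alpha_k\equiv\sigma$. Algorithm 1 is then the Bregman proximal point method for $h$ with the convex kernel $\|\cdot\|^2/(2\sigma)-h_1$, and the argument of Chen and Teboulle [4] gives $F(x_k)=O(1/k)$. The first inequality of (3.2) gives the same rate for every bounded run in Theorem 3.1.

**Remark 3.4.** Restrict the example to the span of the first $K$ iterates, their trial points, and the gradients of $h_1$ at all these points. This preserves the first $K$ iterations, the bound $L$ on the Lipschitz constant, and the minimizer $p=0$. Hence, also in the spaces $\mathbb R^n$, no bound $F(x_k)\le Ck^{-a}$ with $a>\sqrt{1-\delta^2}$ holds with $C$ depending only on $\sigma,\theta,\delta,L$ and $\|x_1-p\|$.

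## 4. Applications

We turn to Algorithm 2 with the outer function $g=\frac12\|\cdot\|^2$ used in the experiments of [11]. Thus $S=(1-s)I$ with $s\in(0,1)$. We have $\beta_1=-1$ and $\beta_k\ge0$ for $k\ge2$, so

$$\|x_{k+1}-(1-s\gamma_k)y_k\|\le\tau_k\qquad(k\ge2). \tag{4.1}$$

The viscosity term pulls the iterates towards the origin, and it now has to overcome the outward drift found in Section 3.

**Theorem 4.1.** *Let $\sigma>0$, $\theta,s\in(0,1)$, $\delta\in(0,1/8)$ and $S=(1-s)I$. Suppose that (1.5) holds, that $\{\gamma_k\}$ is strictly decreasing, and that $sk\gamma_k\to m\in[0,\infty)$.*

(i) *If $m>\delta^2/(1-3\delta)$, then under (B1)–(B3) every run of Algorithm 2 with $\inf_k\alpha_k>0$ is bounded.*

(ii) *If $m<\delta^2$ and $0<b<(\delta^2-m)/(1+\delta^2)$, there are a problem on $\ell^2$ satisfying (B1)–(B3), with $h_2$ extended-valued, and a starting point for which*

$$\alpha_k\equiv\sigma,\qquad\|x_k\|\asymp k^b,\qquad F(y_k)\asymp k^{2b-1}.$$

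*Proof.* (i) Fix $p\in\Gamma$ and put

$$F_k=F(y_k),\quad D_k=\|y_k-p\|,\quad E_k=1+D_k^2,\quad Q_k=\|z_k-x_k\|^2+\|y_k-z_k\|^2.$$

By (2.1) and (1.4), there are vectors $U,U'$ such that

$$\frac{x_k-z_k+U}{\alpha_k}\in\partial h(z_k),\qquad\frac{z_k-y_k+U'}{\alpha_k}\in\partial h(y_k), \tag{4.2}$$

and such that $\epsilon_k=\|U\|+\|U'\|$ satisfies

$$\epsilon_k\le2\delta\sqrt{2Q_k},\qquad \epsilon_k\max\{\|z_k-x_k\|,\|y_k-z_k\|\}\le3\delta Q_k. \tag{4.3}$$

Let $\hat x_k=p+(1-s\gamma_{k-1})(y_{k-1}-p)$ for $k\ge3$. Convexity gives $F(\hat x_k)\le F_{k-1}$, and (4.1) gives $\|x_k-\hat x_k\|\le C/k$. Test the two subgradients in (4.2) at $\hat x_k$ and $z_k$, respectively, and add. This yields

$$\alpha_k(F_{k-1}-F_k)\ge(1-3\delta)Q_k-C\sqrt{Q_k}/k.$$

Choose $c_2\in(\delta^2/m,\,1-3\delta)$. By Young's inequality and $\inf_k\alpha_k>0$, there is $K\ge1$ such that $\widetilde F_k=F_k+K/k$ satisfies

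$$\alpha_k(\widetilde F_{k-1}-\widetilde F_k)\ge c_2Q_k. \tag{4.4}$$

In particular, $\sum_kQ_k<\infty$.

Next, test both subgradients at $p$. Use $\|z_k-p\|\le D_k+\|y_k-z_k\|$ and $\alpha_kF(z_k)\ge\alpha_kF_k-\|U'\|\|y_k-z_k\|$. With (4.3) and $6\delta<1$, we obtain

$$\begin{aligned}D_k^2&\le\|x_k-p\|^2-Q_k-4\alpha_kF_k+2\epsilon_k\big(D_k+\|y_k-z_k\|\big)\\&\le\|x_k-p\|^2-4\alpha_kF_k+4\delta\sqrt{2Q_k}\,D_k.\end{aligned}$$

Put $u_k=\widetilde F_{k-1}/\widetilde F_k-1$ and $\kappa=2\delta^2/c_2<2m$. By (4.4),

$$4\delta\sqrt{2Q_k}\,D_k-4\alpha_k\widetilde F_k\le\frac{2\delta^2Q_kD_k^2}{\alpha_k\widetilde F_k}\le\kappa u_kD_k^2.$$

Thus $\widehat E_k=1+\|x_k-p\|^2+4\sigma K/k$ satisfies

$$E_k-\widehat E_k\le E_k\min\{\kappa u_k,\sqrt{Q_k}\},\qquad \widehat E_k\le(1-s\gamma_{k-1})^2E_{k-1}+C\sqrt{E_{k-1}}/k.$$

Fix $\kappa'\in(\kappa,2m)$ and set $W_k=\log E_k+\kappa'\log(k\widetilde F_k)$. Lemma 2.3 gives, for large $k$,

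$$W_k-W_{k-1}\le-\frac ck+\frac C{k\sqrt{E_{k-1}}}-(\kappa'-\kappa)\log(1+u_k)+CQ_k. \tag{4.5}$$

Choose $B$ so that the first two terms on the right have a nonpositive sum whenever $E_{k-1}\ge B$.

Suppose instead that $E_{k-1}<B$ and that $k$ is large. Then $E_k\le2B$, and (4.2) gives $F_k\le C\sqrt{Q_k}$. If also $k\widetilde F_k\ge M\ge2K$, then $F_k\ge\widetilde F_k/2$, and (4.4) gives $u_k\ge c\widetilde F_k\ge cM/k$. For a sufficiently large fixed $M$ and all large $k$, the third term of (4.5) then outweighs the second.

Hence, for all large $k$,

$$W_k\le\max\{W_{k-1}+CQ_k,\ \log(2B)+\kappa'\log M\}.$$

So $W_k$ is bounded above. Since $k\widetilde F_k\ge1$, the sequence $\{y_k\}$ is bounded, and so is $\{x_k\}$ by (4.1).

(ii) As before, we take $\sigma=1$. Replacing $h_i$ by $\Lambda^2h_i(\cdot/\Lambda)$ turns a run with parameters $\tau_k/\Lambda$ into a run with parameters $\tau_k$, dilated by $\Lambda$. We may therefore assume $\tau_k\le\varepsilon/k$ for all $k$, with $\varepsilon>0$ as small as we wish.

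Apply Lemma 2.4 with $\rho=1/\delta$, $r=b/(\delta(1-b))$ and $\mu=1/2$. The assumption on $b$ says exactly that

$$\varrho:=r+1/\rho+m(r+\rho)<2\delta. \tag{4.6}$$

We choose first a large $J$ and then a small $\varepsilon$. On $H=H_0\times\mathbb R$, let $h_2(x,t)=f_J(x)$ if $t=1$, and $h_2(x,t)=+\infty$ otherwise. Bars denote components in $H_0$. The function $h_1$ will vanish on $\operatorname{dom}h_2$ together with its gradient, so that $h=h_2$.

*The first $J$ iterations.* Let $\mathcal C$ be the convex cone generated by $X_J$ and $G_J$. By Lemma 2.4(iii) and the inequality $\|G_n\|\le\|G_J\|$ for $n\ge J$, the vector $G_J$ is a subgradient of $f_J$ at every point of $\mathcal C$. Hence two proximal steps send $Y+2G_J$ to $Y$ whenever $Y\in\mathcal C$. Define points of $\mathcal C$ by

$$Y_J=X_J,\qquad Y_k=\frac{Y_{k+1}+2G_J}{1-s\gamma_k}\quad(2\le k<J),\qquad Y_1=\frac{Y_2+2\gamma_1G_J}{1-s\gamma_1}.$$

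Run $J$ iterations with $h_1=0$, starting from $x_1=(Y_1+2G_J,1)$. Since $\beta_1=-1$, we get $\bar y_1=Y_1$ and $\bar y_2=Y_2$. By (4.1) and nonexpansiveness,

$$\|\bar y_J-X_J\|\le\sum_{k=2}^{J-1}\tau_k.$$

*The later iterations.* For $k>J$, prescribe

$$z_k=(X_k+G_k,1),\qquad y_k=(X_k,1),$$

and define $x_k$ by Step 2 of the algorithm. By (2.3), $y_k=\operatorname{prox}_{h_2}(z_k)$.

By Lemma 2.4(iii), for large $k$, the inequality $\langle G_n,\bar z_k\rangle>\langle G_k,\bar z_k\rangle$ forces $|n-k|\le C$. So $f_J$ has a subgradient $G_k^*=G_k+O(\ell_k/k)$ at $\bar z_k$. Put $P_k=\bar x_k-\bar z_k-G_k^*$. Then

$$z_k=\operatorname{prox}_{h_2}\big(x_k-(P_k,0)\big).$$

Write $\bar x_k=(1-s\gamma_{k-1})X_{k-1}+\ell_kR_k$. For fixed $J$, we have $\sup_{k>J}\|R_k\|\to0$ as $\varepsilon\to0$. Lemma 2.4(i) gives

$$P_k=\ell_k\big(-\varrho e_k+R_k+o(1)\big),\qquad \|y_k-z_k\|\ge\tfrac12\ell_k,$$

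$$\|z_k-x_k\|\ge\langle\bar z_k-\bar x_k,e_k'\rangle\ge\ell_k\big(\tfrac12-\|R_k\|-o(1)\big),$$

where the $o(1)$ terms tend to zero as $k\to\infty$, uniformly in $J$. By (4.6), for large $J$ and small $\varepsilon$,

$$\tfrac12\|P_k\|\le\delta\big(\|y_k-z_k\|+\|z_k-x_k\|\big)\qquad(k>J). \tag{4.7}$$

*The smooth term.* For $k\ge2$, the last coordinate of $x_k$ is $1-s\gamma_{k-1}$, and these numbers increase strictly to $1$. Choose radii $r_k\in(0,1)$ so that the closed balls $B(x_k,r_k)$, $k\ge2$, are pairwise disjoint and do not meet $\operatorname{dom}h_2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $(-1,1)$. Define

$$h_1(x)=\sum_{k>J}\langle(P_k,0),x-x_k\rangle\,\chi\big(\|x-x_k\|^2/r_k^2\big).$$

The terms have disjoint supports, and the gradient of the $k$th term is Lipschitz and bounded by $C\|P_k\|\to0$. Therefore $\nabla h_1$ is uniformly continuous.

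Both $h_1$ and $\nabla h_1$ vanish on $\operatorname{dom}h_2$ and at $x_1,\dots,x_J$, while $\nabla h_1(x_k)=(P_k,0)$ for $k>J$. By (4.7), the first trial step always passes (1.4). The prescribed points are thus the iterates of Algorithm 2, and the rates follow from Lemma 2.4 and (2.3). ∎

The experiments in [11] use $\delta=0.1$, $s=0.01$ and $\gamma_k=1/(60k)$, so $m=1/6000$. With these parameters, Theorem 4.1(ii) gives a problem satisfying (B1)–(B3) whose iterates grow like $k^{1/103}$. For the same $\delta$, part (i) applies once $m>1/70$. This does not contradict [11], where $h_1$ is convex.

Boundedness does not restore the selection of the bi-level solution, even for quadratic functions in the plane.

**Example 4.2.** For $x=(\xi_1,\xi_2)\in\mathbb R^2$, let

$$h_1(x)=-\frac\delta{2\sigma}(\xi_1+\xi_2)^2,\qquad h_2(x)=\frac1{2\sigma}(\xi_2-1)^2+\frac\delta{2\sigma}(\xi_1+\xi_2)^2.$$

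Then (B1)–(B3) hold, $\Gamma=\{\xi_2=1\}$, and the minimum-norm solution is $(0,1)$. Since $\nabla h_1$ is $(2\delta/\sigma)$-Lipschitz, the test (1.4) always accepts $\sigma$.

The operator $FB_\sigma$ preserves $\pi(x)=(1+\delta)\xi_1+\delta\xi_2$ and multiplies $\xi_2-1$ by $(1+2\delta)/(2+3\delta)<1$. By (4.1), the second coordinate of $x_k$ tends to $1$, and

$$\pi(x_{k+1})=(1-s\gamma_k)\pi(x_k)+O(\tau_k).$$

Under (1.5), this recursion gives $\pi(x_k)\to0$. Hence, for every starting point, every $s\in(0,1)$ and all sequences satisfying (1.5),

$$x_k\to\Big(-\frac\delta{1+\delta},\,1\Big)\ne(0,1).$$

## 5. Conclusions

Convexity of the smooth term cannot be replaced by convexity of the sum in the convergence theorems of [2, 8, 11]. Under the weaker hypothesis, and for Lipschitz gradients, the tolerance of the Bello Cruz–Nghia linesearch determines the convergence exponent, which is exactly $\sqrt{1-\delta^2}$. For the minimum-norm version of the algorithm in [11], with step-sizes bounded away from zero, the boundedness threshold for $\lim sk\gamma_k$ is $\delta^2(1+O(\delta))$. Even bounded runs may select the wrong minimizer.

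We have not determined the exact threshold between $\delta^2$ and $\delta^2/(1-3\delta)$. We also leave open whether Theorem 4.1(ii) holds with a Lipschitz gradient and a real-valued $h_2$, as Theorem 3.2 does.
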